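# A Direct Proof of Convergence for the Update Rules of Orthogonal Nonnegative Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Ding, Li, Peng and Park for orthogonal nonnegative matrix factorization (NMF) is usually proved by constructing and minimizing an auxiliary function. We replace this argument by one chain of two scalar inequalities, which covers both the orthogonal factor and the middle factor of $X\approx FSG^T$. No auxiliary function, matrix inequality or differentiation is needed. The chain also exhibits a *linear* function that is monotone along the iteration. From this we deduce that the iterates themselves converge, even when the Lagrangian is nonconvex. Small examples show the limits of the theorem.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

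**Keywords:** orthogonal NMF, tri-factorization, multiplicative update, convergence

## 1. INTRODUCTION

Multiplicative updates for nonnegative least squares were introduced in tomography [3], and became a standard tool for NMF through the work of Lee and Seung [7]. Ding, Li, Peng and Park [4] adapted them to the factorizations $X\approx FG^T$ and $X\approx FSG^T$ with orthogonal outer factors, which are used to cluster the rows and columns of $X$.

We first recall their rules. Let $X\in\mathbb R_+^{p\times n}$, $F\in\mathbb R_+^{p\times k}$ and $G\in\mathbb R_+^{n\times k}$. The constraint $F^TF=I$ is handled by a symmetric multiplier $\lambda$ in the Lagrangian

$$L(F)=\|X-FG^T\|^2+\mathrm{Tr}[\lambda(F^TF-I)]. \tag{1}$$

With $G$ and $\lambda$ fixed, the update is

$$F_{ia}\leftarrow F_{ia}\frac{(XG)_{ia}}{(FB)_{ia}},\qquad B=G^TG+\lambda. \tag{2}$$

In the 3-factor problem, $S\in\mathbb R_+^{k\times\ell}$ and $G\in\mathbb R_+^{n\times\ell}$. With $F$ and $G$ fixed, the objective is $J(S)=\|X-FSG^T\|^2$ and the update is

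$$S_{ac}\leftarrow S_{ac}\frac{(F^TXG)_{ac}}{(F^TFSG^TG)_{ac}}. \tag{3}$$

The main theorem of [4], comprising its Theorems 5, 7 and 8, says that these rules never increase $L$ and $J$ respectively, so that a lower bound gives convergence. This is the result we prove. (The relation to K-means in [4] develops earlier work and is a separate matter; see [1] for its precise scope.)

Throughout, $\|\cdot\|$ is the Frobenius norm, and inequalities between matrices or vectors are entrywise. In particular, $B\ge0$ allows $B$ to be indefinite. An updated entry is zero if the old entry or the numerator is zero. A step is *defined* if all other entries have positive denominators.

In §2 we prove the theorem for Eq.(2), and in §3 for Eq.(3). These two sections contain the whole of the simplified proof. In §4 we strengthen convergence of the values to convergence of the iterates. In §5 we examine the hypotheses, and in §6 we compare with earlier proofs. §7 is a summary.

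## 2. UNI-ORTHOGONAL NMF: CORRECTNESS AND CONVERGENCE

**Theorem 1** ([4, Theorem 5]). Fix $X,G\ge0$ and a symmetric $\lambda$ with $B=G^TG+\lambda\ge0$, and start from any $F\ge0$. No defined step of Eq.(2) increases $L$. If $L$ is bounded below on $\{F\geq0\}$, then all steps are defined and the values of $L$ converge.

The lower bound is taken for granted in [4]. We determine exactly when it holds in Eq.(7), and show in §5 that it cannot be dropped.

Both Eq.(2) and Eq.(3) will be instances of the following iteration on vectors:

$$q(x)=x^TAx-2b^Tx,\qquad y_i=r_ix_i,\qquad r_i=\frac{b_i}{(Ax)_i}. \tag{4}$$

Here $y$ is the successor of $x$. In line with our convention, $r_i=0$ when $b_ix_i=0$.

**Proposition 2.** If $A=A^T\ge0$ and $b,x\ge0$, then every defined step satisfies

$$q(y)\le-b^Ty\le q(x). \tag{5}$$

**Proof.** The weights $w_{ij}=A_{ij}x_ix_j$ are symmetric and nonnegative, and $b_ix_i=r_i\sum_jw_{ij}$. Hence $b^Tx=\sum_{ij}w_{ij}r_i$ and $b^Ty=\sum_{ij}w_{ij}r_i^2$, and

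$$q(y)=\sum_{ij}w_{ij}(r_ir_j-2r_i^2)\;\le\;-\sum_{ij}w_{ij}r_i^2\;\le\;\sum_{ij}w_{ij}(1-2r_i)=q(x). \tag{6}$$

The first inequality uses $2r_ir_j\le r_i^2+r_j^2$ and the symmetry of $w$. The second uses $2r_i\le1+r_i^2$. □

**Proof of Theorem 1.** List the entries of $F$ row by row in $x$, and those of $XG$ in $b$. Let $A=\mathrm{diag}(B,\dots,B)$. Then $L(F)=q(x)+\|X\|^2-\mathrm{Tr}\,\lambda$, and Eq.(2) is Eq.(4). By Proposition 2, $L$ does not increase.

For $x\ge0$ we have $q(x)\ge\sum_i(A_{ii}x_i^2-2b_ix_i)$, with equality on the coordinate axes. So $q$ is bounded below on $\{x\ge 0\}$ exactly when

$$A_{ii}>0\quad\text{whenever}\quad b_i>0. \tag{7}$$

In that case $b_ix_i>0$ implies $(Ax)_i\ge A_{ii}x_i>0$. Thus all steps are defined, and the values, being monotone and bounded, converge. □

**Correctness.** Each step satisfies $y_i(Ax)_i=x_ib_i$. A limit $z$ of the iteration therefore satisfies $z_i(Az-b)_i=0$. This is the KKT complementarity condition [4, Eq.(36)].

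**Alternative Update Algorithm.** The same weights handle the square-root rules [4, Eqs.(46,51)], in which $y_i=u_ix_i$ with $u_i=\sqrt{r_i}$:

$$q(y)=\sum_{ij}w_{ij}(u_iu_j-2u_i^3)\le\sum_{ij}w_{ij}(u_i^2-2u_i^3)\le\sum_{ij}w_{ij}(1-2u_i^2)=q(x).$$

The last inequality holds because $1-3u^2+2u^3=(1-u)^2(1+2u)\geq0$ for $u\ge0$.

## 3. 3-FACTOR NMF: CORRECTNESS AND CONVERGENCE

**Theorem 3** ([4, Theorems 7 and 8]). Fix any $X,F,G\ge0$, and start from any $S\ge0$. All steps of Eq.(3) are defined, and the values of $J$ are non-increasing and converge.

**Proof.** List the entries of $S$ in $x$, and those of $F^TXG$ in $b$. The matrix

$$A_{(a,c),(a',c')}=(F^TF)_{aa'}(G^TG)_{cc'}$$

is symmetric and nonnegative, and $Ax$ lists the entries of $F^TFSG^TG$. Thus Eq.(3) is Eq.(4), and $J(S)=q(x)+\|X\|^2$. Since $J\ge0$, Eq.(7) holds and all steps are defined. Proposition 2 gives monotonicity, and hence convergence of the values. □

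Correctness follows as in §2. The outer factors, with fixed multipliers, are covered by Theorem 1. To update $F$, replace $G$ by $GS^T$. To update $G$, replace $(X,F,G)$ by $(X^T,G,FS)$.

## 4. CONVERGENCE OF THE ITERATES

The convergence assertion in [4, Theorem 5] can also be read as a claim about the matrices themselves. That claim does not follow from monotonicity alone, and it is not proved in [4]. We derive it from the middle term of Eq.(5).

**Theorem 4.** Let $A=A^T\ge0$ and $b\ge0$, and let $q$ be bounded below on $\{x\ge0\}$. From any $x^0\ge0$, the iterates $x^t$ of Eq.(4) converge to a point $z$. If $x^0>0$, then $z$ satisfies all the KKT conditions

$$z\ge0,\qquad Az-b\ge0,\qquad z_i(Az-b)_i=0\ \text{ for all } i.$$

If in addition $A$ is positive semidefinite, then $z$ minimizes $q$ on $\{x\geq0\}$.

From a positive start, Eq.(2) therefore converges to a KKT point of $L$ on $\{F\ge0\}$ whenever $L$ is bounded below there. Likewise Eq.(3) converges to a minimizer of $J$ on $\{S\ge0\}$, since in that case $x^TAx=\|FSG^T\|^2\geq 0$ for every real $S$.

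**Proof.** Coordinates with $b_ix_i^0=0$ vanish for all $t\ge1$, and the others stay positive. Delete the former and consider only $t\ge1$, so that $b>0$ and $x^t>0$. If no coordinate remains, the iterates converge to $0$.

*A limit point.* By Eq.(5),

$$q(x^{t+1})\le-b^Tx^{t+1}\le q(x^t)\le-b^Tx^t .$$

So $b^Tx^t$ is non-decreasing and bounded. The iterates are therefore bounded and have a limit point $z$, and

$$b^Tx^t\le b^Tz\quad\text{for all }t\ge1. \tag{8}$$

Put $g=Az-b$. The gap in the second inequality of Eq.(6) equals $\sum_ix_i(Ax-b)_i^2/(Ax)_i$. At $x=x^t$ it is at most $q(x^t)-q(x^{t+1})$, which tends to zero. The denominators are bounded above, so $z_ig_i=0$ for all $i$.

*Two estimates.* Define

$$D(x)=\sum_{i:\,z_i>0}b_iz_i\log\frac{z_i}{x_i}.$$

Let $x$ be an iterate and $y$ its successor. Apply $\log s\le s-1$, first with $s=\sqrt{x_i/z_i}$ and then with $s=x_i/y_i=(Ax)_i/b_i$. Using Eq.(8) in the last step of each line, we get

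$$D(x)\ge2\sum_ib_i\big(z_i-\sqrt{z_ix_i}\big)\ge\sum_ib_i\big(\sqrt{z_i}-\sqrt{x_i}\big)^2, \tag{9}$$

$$D(y)-D(x)\le z^T(Ax-b)=g^Tx+b^T(x-z)\le g^Tx. \tag{10}$$

*Convergence.* Let $P=\{i:g_i>0\}$, choose $c>\max_i(Az)_i$, and set

$$V(x)=D(x)+c\sum_{i\in P}x_i .$$

For $i\in P$ we have $1-b_i/(Az)_i=g_i/(Az)_i>g_i/c$. By continuity, $z$ has a neighborhood $U$ in which every iterate satisfies $c(x_i-y_i)\ge g_ix_i$ for all $i\in P$. For such an iterate, Eq.(10) gives

$$V(y)-V(x)\le g^Tx-\sum_{i\in P}g_ix_i\le0 .$$

By Eq.(9), there is an $\varepsilon>0$ such that every iterate with $V<\varepsilon$ lies in $U$. Once $V(x^t)$ falls below $\varepsilon$, it is therefore non-increasing from then on. Since $z_i=0$ on $P$, we have $V(x^t)\to0$ along a subsequence converging to $z$. Hence $V(x^t)\to0$ along the whole sequence, and Eq.(9) gives $x^t\to z$.

*Optimality.* Restore the deleted coordinates, for which $z_i=0$, and let $x^0>0$. Suppose that $g_i=(Az-b)_i<0$. Then $b_i>0$, so $x_i^t$ is positive and eventually increasing. This forces $z_i>0$, contradicting $z_ig_i=0$. Thus $g\ge0$. If $A$ is positive semidefinite, then for every $v\ge0$,

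$$q(v)-q(z)=2g^Tv+(v-z)^TA(v-z)\ge0.\qquad\square$$

## 5. SCOPE OF THE THEOREM

Three further assertions accompany the theorem in [4, §7]. We have not included them because they are false in general. In the first two examples, $X$ is the $2\times2$ all-ones matrix, $G=I$ and $\lambda=B-I$.

**The lower bound is not automatic.** Take $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Eq.(2) sends a row $(u,v)$ of $F$ to $(u/v,v/u)$. From $(2,1)$ we obtain $(2,\frac12),(4,\frac14),(16,\frac1{16}),\dots$. The iterates diverge and $L\to-\infty$.

**The limit need not be a local minimum of $L$.** Take $B=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix}$. The all-ones matrix $F$ is a positive fixed point. It is a saddle point, because $B$ has eigenvalues $1$ and $-\frac13$.

**The theorem does not extend to a changing multiplier.** Resetting $\lambda=F^TXG-G^TG$ at every step gives the rule [4, Eq.(20)], whose denominator is $FF^TXG$. Mirzal [10] observed that the proof in [4] does not cover this rule, and reported non-monotone behavior in experiments. An exact example is the scalar case $X=1$, where the rule reads $F\leftarrow1/F$ for every $G>0$. From $(F,G)=(2,\frac12)$, one step raises $\|X-FG^T\|^2$ from $0$ to $\frac9{16}$. The factor $F$ then alternates between $\frac12$ and $2$, whether or not $G$ is updated in between.

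Our results concern one factor at a time. We make no claim about convergence of the iterates when several factors are updated alternately.

## 6. RELATED PROOFS

**Monotonicity.** The simplest earlier proof known to us is that of Lee and Seung [7], of which [4] gives a matrix version. It is expounded in [2] and extended to quadratic programs in [11]. Recent work on tensors [6, 8] uses the same method. In our notation it has four steps:

1. Introduce $Z(v,x)=\sum_i(Ax)_iv_i^2/x_i-2b^Tv$.
2. Prove that $\mathrm{diag}\big((Ax)_i/x_i\big)-A$ is positive semidefinite, so that $Z(v,x)\ge q(v)$ for all $v$.
3. Minimize $Z(\cdot,x)$ and identify the minimizer with $y$.
4. Conclude that $q(y)\le Z(y,x)\le Z(x,x)=q(x)$.

The symmetrization in the first inequality of Eq.(6) is the device used for step 2 in [7] and [4, Proposition 6], and we owe it to them. The simplification comes from noticing that $Z(y,x)$ is just $-b^Ty$, and that this number can be compared term by term with both $q(x)$ and $q(y)$. There is then no function to construct, no majorization lemma to establish and no minimization problem to solve. Since Eq.(6) never divides by $x_i$, it also covers zero entries, where $Z$ is undefined.

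**Iterates.** For nonnegative least squares, and thus for Eq.(3), convergence of the iterates is due to Eggermont [5]. Measuring the distance to a limit point by relative entropy is a classical idea, used there as well. The local form of the argument, with a correction for vanishing coordinates, is modeled on the proof of Losert and Akin [9] for a different iteration, the selection equation of population genetics. What keeps §4 short is Eq.(8), which supplies both estimates without convexity. We do not know an earlier statement of Theorem 4 for indefinite $A$.

## 7. SUMMARY

With the weights $A_{ij}x_ix_j$, the monotonicity theorems of [4] reduce to two uses of $2st\le s^2+t^2$. The same calculation shows that $b^Tx$ is non-decreasing after the first step. This gives convergence of the iterates whenever the objective is bounded below, and from a positive start the limit is a KKT point.

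## 8. REFERENCES

[1] M. Charikar and L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. arXiv:2103.01398, 2021.

[2] S. Cho. Lee and Seung (2000)'s algorithms for non-negative matrix factorization: A supplementary proof guide. arXiv:2501.11341, 2025.

[3] M. E. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Medical Imaging*, 5(2):61–66, 1986.

[4] C. Ding, T. Li, W. Peng, and H. Park. Orthogonal nonnegative matrix tri-factorizations for clustering. In *Proc. ACM SIGKDD (KDD'06)*, 2006. Theorem and equation numbers refer to the preprint version.

[5] P. P. B. Eggermont. Multiplicative iterative algorithms for convex programming. *Linear Algebra and its Applications*, 130:25–42, 1990.

[6] J. Hood and A. Schein. Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759, 2026.

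[7] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. In *Advances in Neural Information Processing Systems 13*, pages 556–562, 2001.

[8] V. Leplat. Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates. arXiv:2602.14683, 2026.

[9] V. Losert and E. Akin. Dynamics of games and genes: Discrete versus continuous time. *J. Mathematical Biology*, 17(2):241–251, 1983.

[10] A. Mirzal. Converged algorithms for orthogonal nonnegative matrix factorizations. arXiv:1010.5290, 2010.

[11] X. Xiao and D. Chen. Multiplicative iteration for nonnegative quadratic programming. arXiv:1406.1008, 2014.
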